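# Asynchronous Proportional Response Can Take Exponential Time: A Tight Rate under Adversarial Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional response is a standard learning rule for linear Fisher markets, and it coincides with entropic mirror descent on a convex potential. When all buyers update together, its optimality gap after $t$ rounds is $O(1/t)$. Kolumbus, Levy and Nisan (2023) proved that it still converges when an adversary chooses who updates, provided that each buyer is chosen at least once in every $T$ rounds. They left the rate open. We show that the worst-case number of rounds needed to reach gap $\epsilon$ is $T^{\Theta(1/\epsilon)}$ for every $T\ge2$. This holds when the numbers of goods and buyer types, and the ranges of values and prices, are bounded by sufficiently large constants. Three goods suffice when $T\ge9$. The time remains exponential for every constant step size, and even if no buyer misses more than one round in a hundred. With many buyer types, constant accuracy can already take exponential time.

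## 1 Introduction

Learning a mixed strategy, routing traffic and dividing a budget all lead to problems of the form

$$\min\ \Phi(b_1,\dots,b_n)\quad\text{subject to each block } b_i \text{ lying in a simplex.}\tag{1}$$

The usual method for (1) is entropic mirror descent, also known as multiplicative weights. If $\Phi$ is convex and smooth relative to the entropy, updating all blocks together gives a gap of $O(1/t)$ (Birnbaum et al., 2011; Bauschke et al., 2017; Lu et al., 2018). The original example is *proportional response* in a linear Fisher market, where each block holds the bids of one buyer.

Separate agents rarely share a clock. A common model lets an adversary choose the blocks to update, as long as none is skipped for $T$ consecutive rounds. Euclidean block methods keep their $O(1/t)$ rate in this model (Hong et al., 2017). Cheung et al. (2018) asked whether asynchronous proportional response converges, and whether it does so quickly. Kolumbus et al. (2023) proved convergence by a compactness argument and posed the rate as an open problem.

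In this paper, we determine that rate. Our contributions are as follows.

- We construct markets with three goods on which reaching gap $\epsilon$ takes $T^{\Omega(1/\epsilon)}$ rounds, for every $T\ge9$. With a larger constant number of goods, the time is exponential even under arbitrarily mild asynchrony.
- We prove an upper bound of $T^{O(1/\epsilon)}$ rounds for all markets and schedules. Its constant depends on the numbers of goods and buyer types and on the ranges of values and prices.
- We show that the dependence on the number of types is necessary. With two goods and $n$ buyers, constant accuracy can take $2^{\Omega(n)}$ rounds for $T=O(n^2)$.

## 2 Preliminaries

Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_j$ for the $j$-th unit vector.

### 2.1 Linear Fisher Markets

There are $n$ buyers and $m$ divisible goods of unit supply. Buyer $i$ has budget $B_i>0$ and value $a_{ij}\ge0$ for good $j$. Each buyer values some good, and each good is valued by some buyer.

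Buyer $i$ splits her budget into bids $b_{ij}\ge0$ on the goods she values. Sums and maxima for a buyer range over those goods only. The price of good $j$ is $p_j=\sum_i b_{ij}$, and buyer $i$ receives the share $b_{ij}/p_j$. With $B=\sum_iB_i$, the equilibrium bids are the minimizers of the convex potential

$$\Phi(b)=\frac1B\Big(\sum_jp_j\log p_j-\sum_{i,j}b_{ij}\log a_{ij}\Big),\tag{2}$$

and the equilibrium prices $p^*$ are unique and positive (Shmyrev, 2009; Birnbaum et al., 2011).

The *gap* is $\Gamma(b)=\Phi(b)-\min\Phi$. Rescaling all money, or the values of one buyer, changes neither the gap nor the dynamics. We therefore take $B=1$ and $\max_ja_{ij}=1$, except inside explicit constructions.

Let $g_{ij}=\log(a_{ij}/p_j)$. If $b,b'$ have prices $p>0$ and $p'$, expanding (2) gives

$$\Phi(b')-\Phi(b)=\mathrm{KL}(p'\|p)-\sum_{i,j}(b'_{ij}-b_{ij})g_{ij}.\tag{3}$$

Taking each of the two profiles in turn to be a minimizer, and using first-order optimality and Pinsker's inequality, we obtain

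$$\tfrac12\|p-p^*\|_1^2\ \le\ \Gamma(b)\ \le\ \sum_{i,j}b_{ij}\big(\max_k g_{ik}-g_{ij}\big).\tag{4}$$

### 2.2 Mirror Descent and Proportional Response

A mirror step of size $\eta\in(0,1]$ on block $i$ is

$$b'_{ij}=B_i\,\frac{b_{ij}(a_{ij}/p_j)^\eta}{\sum_kb_{ik}(a_{ik}/p_k)^\eta}.\tag{5}$$

Proportional response is the case $\eta=1$, in which the buyer bids in proportion to the utility that each good gave her. If all buyers use it in every round, then for every minimizer $b^*$,

$$\Gamma(b^t)\le \mathrm{KL}(b^*\|b^0)/t\tag{6}$$

(Birnbaum et al., 2011).

## 3 Asynchronous Proportional Response

We study the model of Kolumbus et al. (2023), with a general step size.

> **Algorithm 1: Asynchronous proportional response**
>
> Start from bids $b^0$. In round $t=0,1,\dots$:
>
> 1. The prices $p^t_j=\sum_ib^t_{ij}$ are announced.
> 2. The adversary chooses a set of *active* buyers.
> 3. Active buyers apply (5), and the others keep their bids.

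The sequence of active sets is the *schedule*. Every active buyer sees the current prices.

To see how a schedule can cause harm, consider a buyer who values two goods $j$ and $j'$. Her *log-odds* $y=\log(b_{ij'}/b_{ij})$ change at each activation by

$$\eta\big(\log(a_{ij'}/a_{ij})+\log p_j-\log p_{j'}\big).\tag{7}$$

Suppose that the prices oscillate, so that (7) takes both signs. The adversary can activate her often when the sign is negative and less often when it is positive. Her log-odds can then fall in proportion to the elapsed time, although $j'$ is better on average.

We use a reserve of such buyers to sustain the oscillation. Each group is released just when its money moves the prices to the next point of a cycle. A cycle of amplitude $\delta$ lowers the potential by only $O(\delta^2)$, out of a total gap of order $\delta$. Each cycle can last a constant factor longer than the previous one.

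## 4 Convergence Analysis

### 4.1 Assumptions and Metrics

We measure progress by $\Gamma(b^t)$, which never increases (Lemma 1).

**Assumption 1 (Liveness).** The schedule is *$T$-live*: each buyer is active at least once in every $T$ consecutive rounds.

**Assumption 2 (Initial bids).** We have $b^0_{ij}\ge\beta B_i$ whenever $a_{ij}>0$, for some $\beta>0$.

**Assumption 3 (Market parameters).** The buyers have at most $d$ distinct value vectors, called *types*. All positive values and all prices $p_j^t$ are at least $\nu>0$.

Assumption 3 only names parameters, since it always holds for some $d\le n$ and $\nu>0$. For example, let $\eta=1$ and $\mu=\min_{a_{ij}>0}B_ia_{ij}/m$. Then (5) gives $b'_{ij}/b_{ij}\ge\mu/p_j$, so $p^t_j\ge\min\{p_j^0,\mu^2\}$ under every schedule.

### 4.2 Theoretical Results

**Theorem 1 (Lower bound).**

(a) There is an absolute constant $c>0$ with the following property. For every $T\ge9$, every sufficiently small $\epsilon>0$ and every $\eta\in(0,1]$, there are a market with $m=3$ goods, initial bids and a $T$-live schedule such that
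$$\Gamma(b^t)>\epsilon\quad\text{for all }t\le T^{c/\epsilon}.$$

(b) For every integer $S\ge2$ there are $m$ and $c>0$ with the following property. For every sufficiently small $\epsilon>0$ and every $\eta\in(0,1]$, there are a market with $m$ goods, initial bids and a schedule such that
$$\Gamma(b^t)>\epsilon\quad\text{for all }t\le2^{c/\epsilon},$$
although all buyers are active in every round that is not a multiple of $S$.

In both cases $n=O(1/\epsilon)$, $d\le m^2$, $\nu=1/(2m)$ and $\beta\ge\epsilon^{C}$, where $C$ depends only on $T$ or $S$. Moreover, $\|p^t-p^*\|_1>\epsilon$ in some round beyond the stated bound.

**Theorem 2 (Upper bound).** Let $\eta=1$, let Assumptions 1–3 hold, and put $H=12\nu^{-4}(20m(d+1))^{2m^2}$. Then $\Gamma(b^t)\le\epsilon$ whenever

$$\frac{\log t}{\log(2T)}\ \ge\ \frac{16H}{\epsilon}+8\log\Big(2+\log\frac1\beta\Big)+3 .$$

Together the two theorems give the rate.

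**Corollary 1.** Fix sufficiently large $m$, $d$ and $1/\nu$. Consider proportional response on markets with at most $m$ goods, under Assumptions 1–3 with $\beta=\exp(-1/\epsilon)$. For every $T\ge2$ and all sufficiently small $\epsilon$, the worst-case number of rounds needed to reach gap $\epsilon$ is
$$T^{\Theta(1/\epsilon)},$$
with constants that depend only on $m,d,\nu$. For $T\ge9$ one may take $(m,d,\nu)=(3,9,1/6)$.

The slowdown also occurs from the usual starting point.

**Corollary 2.** The lower bounds on the gap in Theorem 1 also hold for markets with $\mathrm{poly}(1/\epsilon)$ buyers and goods in which every buyer initially splits her budget equally among the goods she values.

Finally, the exponent in Theorem 2 must grow with the number of types.

**Theorem 3 (Constant accuracy).** Let $N$ be a positive multiple of $12$, let $T\ge96N^2$ and let $\eta=1$. There are a market with two goods and $N+2$ buyers, initial bids and a $T$-live schedule, with $\nu=1/3$ and $\beta=\frac12(4N)^{-4}$, such that
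$$\Gamma(b^t)\ge\frac1{72}\quad\text{for all }t\le\Big(\frac{T}{48N^2}\Big)^{N/6-1}.$$

**Remark 1.** (Comparison with synchronous updates) By (6), synchronous proportional response reaches gap $\epsilon$ on the markets of Theorem 1 in $O(\epsilon^{-1}\log(1/\epsilon))$ rounds. It reaches any constant gap on those of Theorem 3 in $O(\log N)$ rounds.

**Remark 2.** (Block mirror descent) In Theorem 1 the prices are at least $1/(2m)$ on the whole feasible set, so $\Phi$ also has a Lipschitz gradient. Thus convexity, ordinary smoothness and a small constant step size together do not give entropic block mirror descent a polynomial rate under $2$-live schedules.

**Remark 3.** (Scope of tightness) The hard market depends on $\epsilon$, so Corollary 1 does not describe the eventual behavior of one fixed market. The bounds match in $T$ and $\epsilon$. We do not claim that the dependence of $H$ on $m,d,\nu$ is optimal.

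## 5 Related Work

Wu and Zhang (2007) introduced proportional response, and Zhang (2011) analyzed it in Fisher markets. Birnbaum et al. (2011) identified it with mirror descent. Our Lemma 1, and the function $V$ in the proof of Lemma 4, follow their analysis. Nan et al. (2023) obtain an expected gap of $O(n/t)$ when one uniformly random buyer updates in each round. The closest work is Kolumbus et al. (2023), who prove that the potential is monotone and that prices converge under every $T$-live schedule, without a rate. Cheung and Cole (2018) analyze asynchronous tâtonnement, a different dynamics.

For Euclidean block methods, Hong et al. (2017) prove $O(1/t)$ rates under $T$-live schedules, which they call essentially cyclic. Sun and Ye (2021) show that cyclic order can be polynomially slower than random order. For entropy-smooth convex problems, Aguirre and Ostrovskii (2026) prove an $\Omega(1/t)$ lower bound for all first-order methods in high dimension.

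Chains of ever longer plateaus underlie exponential lower bounds for gradient descent near saddle points (Du et al., 2017), softmax policy gradient (Li et al., 2021) and fictitious play in potential games (Panageas et al., 2023). Those objectives are nonconvex, whereas here the objective is convex and the schedule creates the plateaus. Cai et al. (2024) trace slow last-iterate convergence in zero-sum games to the long memory of multiplicative updates. Our Lemma 5 is analogous to the estimates of Kirchheim et al. (2009), which bound the displacement of a sequence of projections by its loss of norm.

## 6 Concluding Remarks

Adversarial activation changes the worst-case rate of proportional response from $O(1/t)$ to $\Theta(\log T/\log t)$, for bounded market parameters. The best dependence on the number of goods remains open. So does the least number of goods for which $T=2$ is exponentially slow, since the constant in Theorem 1(b) is very large.

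## References

- J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Mathematics of Operations Research*, 2017.
- B. Birnbaum, N. R. Devanur and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *EC*, 2011.
- Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.
- Y. K. Cheung and R. Cole. Amortized analysis of asynchronous price dynamics. *ESA*, 2018.
- Y. K. Cheung, R. Cole and Y. Tao. Dynamics of distributed updating in Fisher markets. *EC*, 2018.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
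- M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Mathematical Programming*, 2017.
- B. Kirchheim, E. Kopecká and S. Müller. Do projections stay close together? *Journal of Mathematical Analysis and Applications*, 2009.
- Y. Kolumbus, M. Levy and N. Nisan. Asynchronous proportional response dynamics: Convergence in markets with adversarial scheduling. *NeurIPS*, 2023.
- G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
- H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.
- T. Nan, Y. Gao and C. Kroer. Fast and interpretable dynamics for Fisher markets via block-coordinate updates. *AAAI*, 2023.
- I. Panageas, N. Patris, S. Skoulakis and V. Cevher. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023.
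- V. I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics*, 2009.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 2021.
- F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. *STOC*, 2007.
- L. Zhang. Proportional response dynamics in the Fisher market. *Theoretical Computer Science*, 2011.

## A Auxiliary Lemmas

**Lemma 1 (Descent).** For one round $b\to b'$ of Algorithm 1, let $J=\sum_{i,j}(b'_{ij}-b_{ij})g_{ij}$. Then
$$\eta J=\mathrm{KL}(b'\|b)+\mathrm{KL}(b\|b')\qquad\text{and}\qquad\Phi(b)-\Phi(b')\ge\mathrm{KL}(b\|b').$$

*Proof.* For an active buyer, $\log(b'_{ij}/b_{ij})-\eta g_{ij}$ does not depend on $j$. This gives the identity. The inequality follows from (3), since $\eta\le1$ and $\mathrm{KL}(p'\|p)\le\mathrm{KL}(b'\|b)$. ∎

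Our schedules contain a set $\mathcal F$ of *forced rounds*, in which all buyers are active. It is periodic, with period $P$ and density $f\in(0,1)$.

**Lemma 2 (Tracking).** Suppose that each activation increases $y$ by an amount in $[\sigma_-,\sigma_+]$, where $\sigma_->0$. Let $\ell(t)$ be affine with slope $\sigma\in[f\sigma_+,\sigma_-]$, and let $y^{t_0}=\ell(t_0)$. Activate in round $t$ exactly when $t\in\mathcal F$ or $y^t\le\ell(t)$. Then $|y^t-\ell(t)|\le(P+1)\sigma_+$ for $t\ge t_0$. The bound at time $t$ uses the hypothesis only for rounds before $t$.

*Proof.* The difference $y-\ell$ does not decrease when it is nonpositive, and otherwise falls by at most $\sigma_+$. So it is at least $-\sigma_+$.

If it is positive at time $t$, let $s<t$ be the last time it was nonpositive. Rounds $s+1,\dots,t-1$ contain only forced activations, at most $f(t-s-1)+P$ of them. Hence
$$y^t-\ell(t)\le\sigma_++\sigma_+\big(f(t-s-1)+P\big)-\sigma(t-s-1)\le(P+1)\sigma_+ .\qquad∎$$

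The next definition describes a buyer who changes sides at the start of phase $0$. In phase $r$, whose length is proportional to $\rho^r$, she has increment $\theta(r)$, activation frequency $\lambda(r)$ and rescaled initial log-odds $w(r)$.

**Definition 1 (Plan).** Let $\theta:\mathbb Z\to\mathbb R\setminus\{0\}$ be periodic and let $\rho>1$. An *$(f,\rho)$-plan* for $\theta$ is a pair of sequences $w,\lambda$ such that $w(0)=0$ and, for some $\kappa>0$,

- $\rho\,w(r+1)=w(r)+\lambda(r)\theta(r)$ and $f+\kappa\le\lambda(r)\le1-\kappa$ for all $r$;
- $\kappa\le\operatorname{sign}(r)\,w(r)\le1/\kappa$ for all $r\neq0$.

**Lemma 3 (Existence of plans).** Let $\theta:\mathbb Z\to\mathbb R\setminus\{0\}$ have period $K$, and put $\gamma=(1-f)/(1+f)$. Suppose that

(i) $\theta+\gamma|\theta|$ has positive sum over $\{0,\dots,q-1\}$ and over $\{-q,\dots,-1\}$, for $1\le q\le K$;

(ii) $\theta-\gamma|\theta|$ has negative sum over a period.

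Then $\theta$ has an $(f,\rho)$-plan for every $\rho>1$ close enough to $1$.

*Proof.* The extreme values of $\lambda\theta$ over $\lambda\in[f,1]$ are $\frac{1+f}2(\theta\pm\gamma|\theta|)$. Since (i) and (ii) are strict, there are $K$-periodic sequences $\lambda^+,\lambda^-$ with values in $(f,1)$ and the following properties. The sequence $\lambda^+\theta$ has positive sums over the ranges in (i), and hence over these ranges for all $q\ge1$. The sequence $\lambda^-\theta$ has negative sum over a period.

Let $\bar\theta=\max|\theta|$. Choose a multiple $q_0$ of $K$ with $\sum_{r=-q_0}^{-1}\lambda^+(r)\theta(r)>3K\bar\theta$. Use $\lambda=\lambda^+$ for $r\ge-q_0$, and solve the recursion from $w(0)=0$. By continuity, for $\rho$ near $1$ the values $w(1),\dots,w(K)$ are positive and $w(-1),\dots,w(-q_0)$ are negative. Also $D=-w(-q_0)$ exceeds $3K\bar\theta$ and stays bounded as $\rho\to1$.

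For $q\ge1$ we have $w(q+K)=w(q)+\rho^{-q}w(K)$ and $w(q)\le\bar\theta/(\rho-1)$. This gives the required bounds for positive indices.

For $r<-q_0$, use a convex combination $\lambda^0$ of $\lambda^+$ and $\lambda^-$ such that
$$\sum_{r=0}^{K-1}\rho^r\lambda^0(r)\theta(r)=-(\rho^K-1)D .$$
It exists for $\rho$ near $1$ by the intermediate value theorem. The recursion then gives $w(r_0)=-D$ for every multiple $r_0\le-q_0$ of $K$, so $w$ is periodic in this range. If $\rho^K\le2$, then $\rho^sw(r_0+s)\le-D+2K\bar\theta<0$ for $0\le s<K$. Thus $w$ takes finitely many values on negative indices, all of them negative. Since $\lambda$ takes finitely many values in $(f,1)$, a suitable $\kappa$ exists. ∎

## B Convergence Analysis for Algorithm 1

### B.1 Milestone Lemmas

An *arc* $e$ is an ordered pair of distinct goods, its *tail* $j$ and its *head* $j'$. We put $v_e=\mathbf 1_{j'}-\mathbf 1_j$.

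**Definition 2 (Price cycle).** A *price cycle* on $m$ goods consists of a number $\alpha>0$ and a $K$-periodic sequence $(z_k,E_k)_{k\in\mathbb Z}$. The vectors $z_k\in\mathbb R^m$ have coordinate sum zero and are not all equal. Each $E_k$ is a finite multiset of arcs with
$$z_k-z_{k-1}=\sum_{e\in E_k}v_e .$$
The *margins* of $e\in E_k$ are $\theta_e(r)=\alpha-\langle v_e,z_{k+r}\rangle$. The cycle is *$(f,\rho)$-controllable* if the margins of every arc are nonzero and have an $(f,\rho)$-plan.

**Lemma 4 (Simulation).** Fix $\mathcal F$ and an $(f,\rho)$-controllable cycle on $m$ goods. For all sufficiently small $\delta>0$ and all $\eta\in(0,1]$, there are a market, initial bids and a schedule with forced rounds $\mathcal F$ such that

- $\Gamma(b^t)>c\delta$ for all $t\le\rho^{c/\delta}$;
- $\|p^t-p^*\|_1>c\delta$ for some $t>\rho^{c/\delta}$.

Here $c>0$ depends only on the cycle, and not on $\mathcal F$ or $\rho$. The market has $O(1/\delta)$ buyers, $d\le m^2$, $\nu=1/(2m)$ and $\beta\ge\delta^{O(1)}$.

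**Lemma 5 (Price motion costs potential).** Let $\eta=1$ and let Assumption 3 hold. Put $\pi^t_{jk}=\log(p^t_j/p^t_k)$. For an interval $I=\{s,\dots,t\}$, let $\operatorname{osc}(I)$ be the largest oscillation (maximum minus minimum) of any $\pi_{jk}$ on $I$. Then
$$\operatorname{osc}(I)^2\le H\big(\Phi(b^s)-\Phi(b^t)\big).$$

### B.2 Proof of Theorem 1

By Lemma 4 with $\delta=\epsilon/c$, it suffices to construct controllable cycles.

**Part (a).** Take $K=6$ and $\alpha=9/8$. Let $z_0,\dots,z_5$ be
$$(1,0,-1),\ (0,1,-1),\ (-1,1,0),\ (-1,0,1),\ (0,-1,1),\ (1,-1,0).$$
Each side of this regular hexagon is the vector of a single arc. Every arc has margins
$$(\theta(0),\dots,\theta(5))=\tfrac18(1,-7,1,17,25,17).$$

First let $9\le T<6^6$. Force the multiples of $9$, so that $\gamma=4/5$. Then $\theta+\gamma|\theta|$ is a positive multiple of $(9,-7,9,153,225,153)$, which satisfies (i). The sum in (ii) is $(61-63)/40<0$. Lemma 3 gives an absolute constant $\rho>1$, which is $T^{\Omega(1)}$ in this range.

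Now let $T\ge6^6$. Force the multiples of $T$, and put $x=T^{-1/6}\le1/6$ and $\rho=1/(2x)\ge T^{1/12}$. Define $w(0)=0$ and
$$w(r)=\begin{cases}-x^{\,1+((r-2)\bmod6)}&r<0,\\ x^2/8&r>0,\ r\equiv2\pmod 6,\\ x/8&r>0,\ r\not\equiv2\pmod 6.\end{cases}$$
The recursion determines $\lambda(r)=(\rho w(r+1)-w(r))/\theta(r)$:

- For $r<-1$ with residues $0,\dots,5$, it equals $4x^5,\ \frac47(1-2x^6),\ 4x,\ \frac4{17}x^2,\ \frac4{25}x^3,\ \frac4{17}x^4$.
- For $r=-1$, it equals $\frac8{17}x^4$.
- For $r\ge0$, it equals $x/14$ at residue $1$, and otherwise lies in $[1/75,1/2]$.

All these values lie in $[x^5,2/3]$, and $x^5>1/T$. So this is a $(1/T,\rho)$-plan. The cycle is the same for all $T$, so the constant in part (a) is absolute.

**Part (b).** Force all rounds that are not multiples of $S$, so that $\gamma=1/(2S-1)$. Take $K=32S+2$ and $\alpha=5/2$. Identify $\mathbb Z^K$ with the $K$-periodic integer sequences. Define $W(r)=(-1)^r\min\{r,K-1-r\}$ for $0\le r<K$, and
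$$\mathcal D=\{\pm W\}\cup\{\pm(W+\mathbf 1_l):0\le l<K\}.$$

We check that $\theta=\alpha+\zeta$ satisfies Lemma 3 for every $\zeta\in\mathcal D$. Its entries are not integers, so they are nonzero. We have $W(0)=W(-1)=0$ and $|W(r)+W(r+1)|\le1$. Hence the sum of $W$ over either range in (i) has absolute value at most $q/2$. The corresponding sum of $\theta$ is at least $2q-1>0$, which gives (i). Over a period, $\sum\theta\le4K$, while
$$\sum|\theta|\ge\frac{K(K-2)}4-\frac{5K}2-1\ge K\Big(\frac K4-4\Big)>\frac{4K}\gamma .$$
This gives (ii).

Let the goods be the points $u\in\mathbb Z^K$ with $\|u\|_2\le R$. Let the entry of $z_k$ at good $u$ be $u(k)$. These entries sum to zero by symmetry, and the $z_k$ are not all equal when $R\ge1$. Let $G_k$ be the graph that joins goods $u,u'$ when the sequence $r\mapsto u(k+r)-u'(k+r)$ lies in $\mathcal D$. An edge of $G_k$, used in either direction as an arc of $E_k$, has margins $\alpha+\zeta$ with $\zeta\in\mathcal D$.

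We claim that every $G_k$ is connected when $R$ is large. By shift symmetry it suffices to take $k=0$. The set $\mathcal D$ is symmetric and spans $\mathbb R^K$, so $\max_{\zeta\in\mathcal D}\langle u,\zeta\rangle\ge c'\|u\|_2$ for some $c'>0$. Hence, outside some ball of radius $R_0$, a step from $\mathcal D$ strictly reduces the integer $\|u\|_2^2$. Since $\mathcal D$ generates $\mathbb Z^K$, each of the finitely many lattice points in that ball is joined to $0$ by a path of such steps. Choose $R$ large enough to contain these paths. This proves the claim.

The integer vector $z_k-z_{k-1}$ has sum zero, so it is a sum of vectors $\mathbf 1_{u'}-\mathbf 1_u$. Replacing each by a path in $G_k$ defines $E_k$. By Lemma 3, the resulting cycle is controllable for some $\rho>1$ that depends only on $S$. ∎

### B.3 Proof of Theorem 2

Put $t_0=0$ and $t_k=(2T)^k$ for $k\ge1$. Let $\Gamma_k=\Gamma(b^{t_k})$ and $\omega_k=\operatorname{osc}(\{t_{k-1},\dots,t_k\})$. Define
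$$A_0=\log(1/\beta),\qquad A_k=\tfrac12A_{k-1}+\omega_k .$$

We first show that $\Gamma_k\le A_k$ for $k\ge1$. Let $t=t_k$. Buyer $i$ is active in $n_i\ge t/T\ge2^k$ rounds before $t$. Let $\bar g_{ij}$ be the average of $g_{ij}$ over those rounds. Then $b^t_{ij}=b^0_{ij}\exp(n_i\bar g_{ij})/Z_i$, where $Z_i\ge\beta\exp(n_i\max_j\bar g_{ij})$. Since $\mathrm{KL}(b_i^t\|b_i^0)\ge0$,
$$\sum_jb^t_{ij}\big(\max_{j'}\bar g_{ij'}-\bar g_{ij}\big)\le B_i2^{-k}A_0 .\tag{8}$$

If $t_{l-1}\le s<t_l$, any difference $g_{ij'}-g_{ij}$ changes by at most $\omega_l+\dots+\omega_k$ between times $s$ and $t$. The fraction of the buyer's active rounds that precede $t_l$ is at most $\min\{1,T(2T)^{l-k}\}\le2^{l-k}$. Averaging gives
$$\big|(g^t_{ij'}-g^t_{ij})-(\bar g_{ij'}-\bar g_{ij})\big|\le\sum_{l=1}^k2^{l-k}\omega_l .$$
With (8) and (4), this proves $\Gamma_k\le A_k$.

Now let $\Psi_k=A_k^2+2H\Gamma_k$. We have $A_{k+1}^2\le\frac12A_k^2+2\omega_{k+1}^2$, so Lemma 5 gives $\Psi_{k+1}\le\Psi_k-\frac12A_k^2$. For $k\ge1$ we also have $\Psi_k\le\max\{2A_k^2,4HA_k\}$, and therefore
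$$\Psi_{k+1}\le\Psi_k-\min\Big\{\frac{\Psi_k}4,\ \frac{\Psi_k^2}{32H^2}\Big\}.$$

By (4), $\Gamma_0\le2\log(1/\nu)\le H$, so $\Psi_1\le A_0^2+2H^2$. While $\Psi_k>8H^2$, it shrinks by a factor $3/4$ in each step. Thus $\Psi_{k_0}\le8H^2$ for $k_0=1+\lceil8\log(2+A_0)\rceil$.

From then on, unless $\Psi_k$ has reached zero, $1/\Psi_k$ grows by at least $1/(32H^2)$ in each step. Hence $\Gamma_{k_0+q}\le\Psi_{k_0+q}/(2H)\le16H/q$. Take $q=\lceil16H/\epsilon\rceil$ and use the monotonicity of $\Gamma$. ∎

### B.4 Proof of Theorem 3

**The market.** Each good has a buyer with budget $N$ who values only that good. There are also $N$ *movers* with budget $1$. If the movers bid a total of $x$ on good 2, then $p=(2N-x,\,N+x)$. Put
$$G(x)=\log\frac{N+x}{2N-x},\qquad\text{so that}\quad G'\ge\frac4{3N}.$$
Mover $i\in\{1,\dots,N\}$ has values $1$ and $\exp G(i+1)$. An activation changes $y_i=\log(b_{i2}/b_{i1})$ by $G(i+1)-G(x)$, which has absolute value below $2$.

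Let $\Lambda=T/(48N^2)\ge2$ and $Y_k=4\Lambda^k\log(4N)$. Initially every mover is *assigned* to good 1 and has $y_i=-Y_0$.

**The schedule.** For $r=0,\dots,N/12-1$, we perform two sweeps.

- The up-sweep reassigns movers $3r+1,\dots,N-3r$ to good 2, in increasing order. After mover $i$, exactly $i$ movers are assigned to good 2.
- The down-sweep reassigns movers $N-3r-3,\dots,3r+1$ to good 1, in decreasing order. After mover $i$, exactly $i+2$ movers are assigned to good 2.

Number the sweeps $k=1,\dots,N/6$. In sweep $k$ we *serve* each mover once, one at a time. This means activating her in every round until $y_i$ favors her assigned good and $|y_i|\ge Y_k$.

A reassigned mover is served at her reassignment. The others are served when exactly $N/2$ movers are assigned to good 2. These others either have $i\le N/4-3$ and are assigned to good 1, or have $i>3N/4$ and are assigned to good 2. In addition, all buyers are active at multiples of $T$.

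**Analysis.** We claim that after her service in sweep $k-1$ (or the start, if $k=1$), a mover's log-odds change by at most $Y_{k-1}/2$ until her next service or the end of the last sweep. We argue by induction over rounds.

While the claim holds, all waiting movers have $|y_i|\ge\log(4N)$ with the assigned sign. Together they bid at most $1/4$ on their unassigned goods. So $x\le i+1/4$ while mover $i$ moves up, and $x\ge i+7/4$ while she moves down. In the remaining services, $|x-N/2|\le5/4$. In every case, an activation moves the served mover at least $1/N$ in the desired direction.

A service in sweep $k$ starts with $|y_i|\le\frac32Y_{k-1}+2\le Y_k$. It therefore lasts at most $3NY_k$ rounds and ends with $|y_i|\le Y_k+2$. Sweeps $k-1$ and $k$ together last at most $6N^2Y_k$ rounds. A waiting mover's log-odds thus change by at most
$$2\big(6N^2Y_k/T+1\big)=Y_{k-1}/4+2\le Y_{k-1}/2,$$
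which proves the claim.

The last up-sweep ends after at least $Y_{N/6-1}/2\ge\Lambda^{N/6-1}$ rounds, with $x\ge3N/4+2$. The last down-sweep ends with $x\le N/4+1/4$. At one of these two times, $\|p-p^*\|_1/B\ge1/6$, so $\Gamma\ge1/72$ by (4). Monotonicity of $\Gamma$ completes the proof. ∎

### B.5 Proof of Corollaries 1 and 2

The upper bound in Corollary 1 is Theorem 2. The lower bound is Theorem 1(a) for $T\ge9$, and Theorem 1(b) with $S=2$ for $2\le T<9$.

For Corollary 2, we use the market in the proof of Lemma 4 below. Its initial log-odds are negative, of size $O(\log(1/\delta))$, and prescribed only to within $1$. So we may give mover $e$ the initial log-odds $-\log N_e$, for an integer $N_e\le\delta^{-O(1)}$.

Let $M=\max_eN_e$. Make $M$ copies of every good and buyer, indexed by $s\in\mathbb Z_M$. Copy $s$ of mover $e$ values copy $s$ of her head and copies $s,\dots,s+N_e-1$ of her tail, at the original values. Copy $s$ of an anchor values copy $s$ of her good. Copies keep the original budget and schedule.

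Equal initial bids now give mover $e$ odds $1/N_e$ between her head and all her tail copies together. By symmetry and induction, these odds evolve as in the original market, and each copy of a good has the original price. Every original bid profile lifts symmetrically to a profile with the same $\Phi$. Hence the gap is at least as large as before. ∎

### B.6 Proof of Milestone Lemmas

**Proof of Lemma 4.**

*The market.* Let $N=\lfloor1/(4\delta\max_k|E_k|)\rfloor$. For each $l\in\{1,\dots,N\}$ and $e\in E_l$, create a *mover of generation $l$*, also denoted $e$. She has budget $\delta$, value $1$ for the tail and value $\exp(\delta\alpha)$ for the head. The movers' budgets total at most $1/4$.

Give each good an *anchor* who values only that good. Choose the anchors' budgets so that the prices are $\mathbf 1+\delta z_0$ when all movers bid only on their tails. These budgets are at least $1/2$ for small $\delta$, and $B=m$. This gives the stated $n$, $d$ and $\nu$.

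Let $y_e$ be the log-odds of head against tail, and let $s_e=1/(1+\exp(-y_e))$ be the share bid on the head. Put $L=2\log(1/\delta)$ and $h=\eta\delta$.

In phase $k$, call a mover of generation $l$ *parked* if $l\le k$ and $y_e\ge L$, or if $l>k$ and $y_e\le-L$. Her smaller bid is then at most a fraction $\delta^2$ of her budget. If all movers outside generation $k$ are parked, then
$$p=\mathbf 1+\delta(z_k-\xi)+O(\delta^2),\qquad\xi=\sum_{e\text{ of generation }k}(1-s_e)v_e .$$
By (7), an activation of a mover of generation $l$ then changes $y_e$ by
$$\Delta_e=h\big(\theta_e(k-l)+\langle v_e,\xi\rangle+O(\delta)\big)=O(h).\tag{9}$$

*The schedule.* There are finitely many margin sequences, so we can fix plans $(w_e,\lambda_e)$ with a common $\kappa$. We choose a large constant $C_1$, then a large constant $C_2$, and finally take $\delta$ small. The implied constants in the analysis of a phase do not depend on $C_2$, $k$, $\delta$ or $\eta$.

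Put $Y_k=C_2L\rho^k$. Phase $k\in\{1,\dots,N\}$ has two parts: a *release* of $\lceil C_1L/h\rceil$ rounds in which everyone is active, followed by $\lceil Y_k/h\rceil$ *steering* rounds. After phase $N$, everyone is always active.

We maintain the following invariant. At the start of phase $k$, each mover of generation $l$ has $y_e$ within $1$ of the target
$$\hat y_e(k)=\begin{cases}Y_k\,w_e(k-l),&l\ne k,\\-2L,&l=k.\end{cases}$$
Choose any initial bids that satisfy it for $k=1$. Their log-odds are bounded by a constant multiple of $L$, so $\beta\ge\delta^{O(1)}$.

*Release.* Movers outside generation $k$ start with $|y_e|\ge\kappa C_2L-1$ and the parked sign. While they remain parked, (9) shows that all log-odds change by $O(L)$ during the release. For large $C_2$, induction over rounds shows that they keep $|y_e|\ge2L$.

Let $V=-\sum\log s_e$, where all sums in this step run over generation $k$. A plan has $w_e(0)=0<w_e(1)$, so $\theta_e(0)>0$. By (9), one round changes $V$ by
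$$\begin{aligned}\sum\log\big(1+(1-s_e)(\exp(-\Delta_e)-1)\big)&\le\sum(1-s_e)(-\Delta_e+\Delta_e^2)\\&=-h\sum(1-s_e)\big(\theta_e(0)+O(\delta)\big)-h\|\xi\|_2^2\\&\le-c_1h\sum(1-s_e),\end{aligned}$$
where $c_1>0$ depends only on the cycle. Moreover,
$$\sum(1-s_e)\ge1-\exp(-V)\ge\tfrac12\min\{V,1\}.$$
Initially $V=O(L)$. So for $C_1$ large enough in terms of the cycle, the release ends with $V\le\delta^5$. This implies $y_e\ge2L$ for all movers of generation $k$.

*Steering.* Fix a mover of generation $l$ and put $r=k-l$. Her current log-odds equal $Y_kw_e(r)+O(L)$, and her next target equals $\rho Y_kw_e(r+1)+O(L)$. Both have the parked sign for phase $k$ and absolute value at least $2L$. The same holds along the line that joins them over the steering rounds. By Definition 1, this line has slope
$$h\big(\lambda_e(r)\theta_e(r)+O(1/C_2)\big).$$

While all movers are parked, $\xi=O(\delta^2)$, so an activation adds $h(\theta_e(r)+O(\delta))$. The margins are bounded away from zero, and $f+\kappa\le\lambda_e(r)\le1-\kappa$. For large $C_2$ and small $\delta$, Lemma 2 therefore applies to $\operatorname{sign}(\theta_e(r))\,y_e$.

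Activate every mover by the rule of that lemma, and activate the anchors in every round. By induction over rounds, every mover stays within $O(h)\le1$ of her line and so remains parked. This restores the invariant.

*The gap.* Let $\bar b^{(k)}$ put generations $1,\dots,k$ entirely on their heads and all other movers entirely on their tails. Phase $k$ ends after more than $\rho^k$ rounds, within $\ell_1$-distance $\delta^2$ of $\bar b^{(k)}$.

The profiles $\bar b^{(k)}$ and $\bar b^{(k+K)}$ have the same prices and differ in at least one mover. By (2),
$$\Phi(\bar b^{(k)})-\Phi(\bar b^{(k+K)})\ge\alpha\delta^2/m\qquad(k+K\le N).$$
Feasible prices lie in $[1/2,2]$, so $\Phi$ is $O(1)$-Lipschitz. At the end of phase $\lfloor N/2\rfloor$ the gap is therefore at least
$$\lfloor N/(2K)\rfloor\,\alpha\delta^2/m-O(\delta^2)=\Omega(\delta).$$
By Lemma 1, the same bound holds at all earlier times.

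Finally, choose $k\in[N/2,N-1]$ with $z_k\ne z_{k+1}$. The prices at the ends of phases $k$ and $k+1$ differ by $\Omega(\delta)$, so one of the two price vectors is $\Omega(\delta)$ away from $p^*$. The constants in these last estimates, and in $N=\Theta(1/\delta)$, depend only on the cycle. ∎

**Proof of Lemma 5.**

Let $\mathcal J$ be the sum of the quantities $J$ of Lemma 1 over rounds $s,\dots,t-1$. If $\mathcal J=0$, nothing moves, so assume $\mathcal J>0$.

*Comparison with the potential.* In one round, the ratios $x_{ij}=b'_{ij}/b_{ij}$ are at most $\nu^{-2}$. Using $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$, we get
$$\mathrm{KL}(b'\|b)\le\sum_{i,j}b_{ij}(x_{ij}-1)^2\le2\nu^{-2}\,\mathrm{KL}(b\|b').$$
By Lemma 1, $\mathcal J\le3\nu^{-2}(\Phi(b^s)-\Phi(b^t))$.

Put $h=2\sqrt{\mathcal J}/\nu$ and $Q=20m(d+1)$. It now suffices to prove $\operatorname{osc}(I)<Q^{m^2}h$. Pinsker's inequality gives $\|p'-p\|_1\le\|b'-b\|_1\le\sqrt J$, so each $\pi_{jk}$ changes by at most $h$ per round.

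*Flows.* Define the flow of buyer $i$ from good $j$ to good $k$ in one round by
$$F_{ijk}=(b_{ij}b'_{ik}-b_{ik}b'_{ij})/B_i .$$
It is antisymmetric in $j,k$, and $\sum_jF_{ijk}=b'_{ik}-b_{ik}$. When it is nonzero, it has the sign of $g_{ik}-g_{ij}$. Hence
$$J=\sum_i\sum_{j<k}|F_{ijk}|\,|g_{ik}-g_{ij}|.\tag{10}$$
Call a pair of goods $\{j,k\}$ *$r$-costly* on an interval if $|g_{ik}-g_{ij}|\ge r$ throughout it, for every buyer who values both. By (10), the total absolute flow across $r$-costly pairs during a subinterval of $I$ is at most $\mathcal J/r$.

*Nested intervals.* Put $r_l=Q^{m^2-l}h$, and suppose that $\operatorname{osc}(I)\ge r_0$. We construct nested intervals $I_l$ and sets $X_l$ of $l$ pairs such that $\operatorname{osc}(I_l)\ge r_l$ and every pair in $X_l$ is $r_l$-costly on $I_l$. Start with $I_0=I$ and $X_0=\emptyset$. Given $I_l$ and $X_l$, we have $l\le\binom m2<m^2$, so $r_l>h$ and $r_{l+1}\ge h$.

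We claim that some pair outside $X_l$ has oscillation at least $r_l/(4m)$ on $I_l$. Suppose not. Between two times in $I_l$, some $\log p_j$ changes by at least $r_l/2$ in absolute value. Let $U$ be the component of $j$ in the graph of pairs outside $X_l$. Every log-price in $U$ then changes in the same direction by at least $r_l/4$. So the total price of $U$ changes by at least $\nu r_l/4$.

All pairs that leave $U$ are $r_l$-costly, so $\nu r_l/4\le\mathcal J/r_l$. This gives $r_l\le h$, a contradiction, and the claim follows.

Let $\{j,k\}\notin X_l$ be such a pair. We have $g_{ij}-g_{ik}=\log(a_{ij}/a_{ik})-\pi_{jk}$, and the numbers $\log(a_{ij}/a_{ik})$ take at most $d$ values. Put $r=r_{l+1}$, so that $5r=r_l/(4m(d+1))$. Between its extremes on $I_l$, the sequence $\pi_{jk}$ crosses an open interval $(x,x+5r)$ that contains none of these values.

Its steps are at most $r$. It therefore has a run of consecutive values in $[x+r,x+4r]$ with oscillation at least $r$. Let $I_{l+1}$ be this run, and add $\{j,k\}$ to $X_l$ to obtain $X_{l+1}$.

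The construction can thus always be continued, although there are only $\binom m2$ pairs. This contradiction proves the lemma. ∎
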